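\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\at}{\mathsf{at}}

\title{\LARGE \bf Robustly Complete Timed Planning of Mean-Field Coupled Multi-Agent Systems: A VC Dimension Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks on which networks controller synthesis for coupled agents under Metric Interval Temporal Logic (MITL) tasks can be both complete and scalable. The agents are fully actuated, have bounded inputs and disturbances, share a clock and move in a bounded workspace. Each one is driven by a Lipschitz function of a weighted sum over its neighbors, where the weights of all agents add up to one. Initially close agents must stay connected. Fix bounds on these data, a finite set of formulas and a margin $\eps$. We give an algorithm that either returns communication-free controllers that are correct for all times, or correctly reports that the problem is infeasible once its requirements, including the set of links, are tightened by $\eps$. If the interaction graph has Vapnik--Chervonenkis (VC) dimension $d$, the $N$ agents are merged into $2^{O(d)}$ platoons, whatever the value of $N$. The running time is $2^{O(d)}N^2+2^{2^{O(d)}}$, and $O(N)$ on proximity graphs. Conversely, on every hereditary graph class of unbounded VC dimension the problem is PSPACE-hard and $\Omega(N)$ platoons can be necessary, already for linear consensus with three fixed formulas.
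\end{abstract}

\begin{keywords}
multi-agent systems, formal synthesis, abstractions, computational complexity.
\end{keywords}

\section{Introduction}

Temporal logic planning for a team of agents usually builds a finite abstraction of the dynamics, searches it for an accepting run and refines the run into feedback laws \cite{kloetzer,guo}. With MITL \cite{afh}, the tasks may also carry deadlines. The main obstacle is the growth of the joint state space with the number $N$ of agents \cite{survey}.

Nikou, Heshmati-alamdari, Verginis and Dimarogonas \cite{source} posed this problem for agents with coupled dynamics, bounded inputs, individual MITL tasks and a connectivity requirement. In the spirit of the decentralized abstractions of \cite{boskos}, they keep only the transitions that an agent can make however its neighbors move. This discards plans in which an agent needs the help of its neighbors, and such plans matter when the coupling is stronger than the input. Their complexity bound also contains a factor $6^N$. One would like a method that misses no robust solution, produces decentralized controllers, and is not exponential in $N$.

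Existing methods achieve parts of this goal. Robustly complete abstractions \cite{liu} apply to coupled systems, but they discretize the joint state space. Compositional abstractions \cite{arcak,swikir}, funnel controllers \cite{lindemann} and contracts \cite{saoud,kanno} scale well, but they rely on gain conditions, fragments of the logic or conservative assumptions about the neighbors. The closest work is that of Nilsson and Ozay \cite{nilsson}, who obtain an almost complete method for counting constraints by treating a population as a flow on one abstraction. Related methods treat richer specifications \cite{sahin,djeumou,wang}. In these last four works the agents are dynamically decoupled.

Our starting point is a feature of the model in \cite{source}: neighbors are defined by sensing disks in a bounded workspace. A large network of this kind is dense, which makes it natural to scale the coupling as in graphon mean-field models \cite{caines}. Moreover, its neighborhoods form a set system of small VC dimension. We show that, under this scaling, the VC dimension decides whether the goal above can be met. For fully actuated agents with a common clock, fixed bounds on the data, a fixed finite set of formulas and a fixed margin, we prove the following.
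\begin{enumerate}
\item On graphs of VC dimension $d$, sound and robustly complete synthesis reduces to planning for $2^{O(d)}$ platoons. On proximity graphs it takes $O(N)$ time (Theorem~\ref{thm:main}). The agents may all be different, and no stability or small-gain condition is needed.
\item On every hereditary class of unbounded VC dimension, the same problem is PSPACE-hard for linear consensus, and $\Omega(N)$ platoons can be necessary (Theorem~\ref{thm:hard}). In particular, the exponential dependence of the number of platoons on $d$ cannot be avoided.
\end{enumerate}
For exact problems on discrete networks, where every edge matters, tractability has been tied to tree-depth, and paths are already hard \cite{wrochna,eiben}. Planning for connected agents on graphs is PSPACE-complete as well \cite{charrier}. We know of no earlier classification for robust synthesis with coupled continuous dynamics.

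Section~\ref{sec:prelim} collects the background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} develops the algorithm, Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\mathrm{sat}(e)=e/\max\{1,\|e\|\}$. The symmetric difference of sets is $\triangle$. Given weights $\nu_j$, we write $\nu(S)=\sum_{j\in S}\nu_j$. Graphs are finite, simple and undirected, and $\Nb_i$ is the set of neighbors of vertex $i$. A class of graphs is \emph{hereditary} if it is closed under induced subgraphs.

\subsection{VC Dimension}
\begin{definition}
A vertex set $S$ is \emph{shattered} if each of its subsets equals $\Nb_i\cap S$ for some $i$. The \emph{VC dimension} of a graph is the largest size of a shattered set.
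\end{definition}

A graph on $N$ vertices has VC dimension at most $\log_2N$. A \emph{proximity graph} joins two of $N$ given points of $\mathbb R^n$ when their distance is at most a given radius. Its VC dimension, like that of balls, is bounded in terms of $n$.

\begin{fact}[\cite{haussler}]\label{fact:pack}
Consider a set family of VC dimension at most $d\ge1$, a probability measure $\mu$ and $\beta\in(0,1]$. A subfamily in which $\mu(S\triangle S')>\beta$ for any two members has at most $\mathrm e(d+1)(2\mathrm e/\beta)^d$ members.
\end{fact}

\begin{fact}[{\cite[Thm.~3.3]{bousquet}}]\label{fact:ramsey}
A hereditary class of unbounded VC dimension contains all bipartite graphs, or all their complements, or all split graphs (graphs whose vertices can be divided into a clique and an independent set).
\end{fact}

Closed neighborhoods are used in \cite{bousquet}. This changes at most $|S|$ of the traces on a set $S$, so by Sauer's lemma it does not affect whether the dimension is bounded.

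\subsection{Metric Interval Temporal Logic}
Fix a finite set $\Sigma$ of propositions and a rational time step $T>0$. Formulas are in positive normal form:
\begin{align*}
\varphi:={}&\top\mid\bot\mid p\mid\tick\mid\neg\tick\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\\
&\mid\varphi_1\,\mathcal U_I\,\varphi_2\mid\varphi_1\,\mathcal R_I\,\varphi_2 .
\end{align*}
Here $p\in\Sigma$, and $I$ is $[a,b]$ or $[a,\infty)$ with rational $0\le a<b$. Formulas are evaluated on signals $\Lambda:\mathbb R_{\ge0}\to2^\Sigma$. At time $t$, $p$ holds if $p\in\Lambda(t)$, and $\tick$ holds if $t$ is a multiple of $T$. The formula $\varphi_1\,\mathcal U_I\,\varphi_2$ holds if, for some $t'\in t+I$, $\varphi_2$ holds at $t'$ and $\varphi_1$ holds on $[t,t')$. The release $\varphi_1\,\mathcal R_I\,\varphi_2$ means $\neg(\neg\varphi_1\,\mathcal U_I\,\neg\varphi_2)$. We set
\begin{gather*}
\Diamond_I\varphi=\top\,\mathcal U_I\,\varphi,\qquad \square_I\varphi=\bot\,\mathcal R_I\,\varphi,\\
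\bigcirc\varphi=\Diamond_{[T/2,T]}(\tick\wedge\varphi),
\end{gather*}
and omit $I=[0,\infty)$. A signal \emph{satisfies} $\varphi$ if $\varphi$ holds at time $0$. Satisfaction is \emph{monotone}: it is preserved when the sets $\Lambda(t)$ are enlarged.

Guarding the temporal operators by $\tick$ gives the point-wise semantics on words with time stamps $kT$, which the transition systems of \cite{source} generate.

\subsection{B\"uchi Automata}
A B\"uchi automaton accepts an infinite word if some run on it visits the accepting states infinitely often. The \emph{$\tau$-step signal} of a word $\alpha(0)\alpha(1)\ldots$ over $2^\Sigma$ equals $\alpha(k)$ on $[k\tau,(k+1)\tau)$. The following discretization is standard.

\begin{lemma}\label{lem:aut}
Let $T$ and all finite endpoints in $\varphi$ be multiples of $\tau$. One can compute a B\"uchi automaton $\mathcal A_\varphi$, with one initial state, that accepts exactly the words whose $\tau$-step signal satisfies $\varphi$.
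\end{lemma}
\begin{proof}See Appendix~\ref{app:aut}.\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}
The agents $\V=\{1,\dots,N\}$ are the vertices of a graph $G$. They move in $W=[-R,R]^n$ from initial positions $x_i^0$ according to
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i,y_i)+u_i+w_i,\quad y_i=\sum_{j\in\Nb_i}\nu_j\,g_j(x_i,x_j).
\end{equation}
The inputs and disturbances are measurable, with $\|u_i\|\le u_{\max}$ and $\|w_i\|\le\bar w$. Let $Y=[-1,1]^{n_y}$, with the maximum norm.

\begin{assumption}[Mean-field scaling]\label{ass:scale}
The weights are positive and $\nu(\V)=1$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The maps $f_i:W\times Y\to\mathbb R^n$ and $g_i:W\times W\to Y$ are $L$-Lipschitz, where $L\ge1$ and the distances in the two arguments are added. Moreover, $\|f_i\|\le M$.
\end{assumption}

Thus $y_i\in Y$. The constants $L$ and $M$ may be large, and $M$ may exceed $u_{\max}$.

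\begin{example}
The choice $\nu_j=1/N$, $g_j(x,x')=(x'-x)/(2R)$ and $f_i(x,y)=2R\lambda y$ gives, for $\bar w=0$, the consensus system
\begin{equation}\label{eq:cons}
\dot x_i=\frac{\lambda}{N}\sum_{j\in\Nb_i}(x_j-x_i)+u_i .
\end{equation}
Other maps $g_j$ give nonlinear attraction and repulsion. A leader is an agent whose weight does not decrease with $N$.
\end{example}

\begin{remark}
For a given $N$, every Lipschitz coupling of \cite{source} has the form \eqref{eq:sys}, with $n_y=nN$. The restriction made here is that $n_y$, $L$ and $M$ stay fixed as $N$ grows.
\end{remark}

\subsection{Specification}
Agent $i$ has a task $\varphi_i$ from a finite set $\Phi$ of formulas, for instance all formulas up to a given length. It interprets each $p\in\Sigma$ by its own $L$-Lipschitz function $h_{i,p}:W\times Y\to[-M,M]$. Along a trajectory, define
\[
\Lambda_i^{\eps}(t)=\{p\in\Sigma: h_{i,p}(x_i(t),y_i(t))\ge\eps\},
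\]
as in the robust semantics of \cite{fainekos}. Signed distances describe regions, obstacles and their complements. Through $y_i$, a task may also refer to the neighbors.

Let $r_0\ge0$ be a link radius and $r$ a connectivity radius. A trajectory $x:\mathbb R_{\ge0}\to W^N$ of \eqref{eq:sys} is \emph{correct} if every $\Lambda_i^0$ satisfies $\varphi_i$ and
\[
\|x_i^0-x_j^0\|\le r_0\ \Longrightarrow\ \|x_i(t)-x_j(t)\|\le r\quad\forall t\ge0 .
\]
These links need not coincide with the edges of $G$. Controllers \emph{solve} an instance if they respect the input bound and produce a correct trajectory for every disturbance. As in \cite{source}, agents are points and collisions are not considered.

\subsection{Problem Statement}
Write $W_\eps=[-R+\eps,R-\eps]^n$.

\begin{definition}\label{def:feas}
For $\eps\in(0,1]$, an instance is \emph{$\eps$-feasible} if there is an absolutely continuous curve $x$ with $x_i(0)=x_i^0$ such that, for all $i,j\in\V$:
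\begin{itemize}
\item[(F1)] $x_i(t)\in W_\eps$ for all $t$;
\item[(F2)] $\|\dot x_i-f_i(x_i,y_i)\|\le u_{\max}-\bar w-\eps$ almost everywhere;
\item[(F3)] $\Lambda_i^\eps$ satisfies $\varphi_i$;
\item[(F4)] if $\|x_i^0-x_j^0\|\le r_0+\eps$, then $\|x_i(t)-x_j(t)\|\le r-\eps$ for all $t$.
\end{itemize}
\end{definition}

Condition (F4) is meant for $r_0<r$, so that the links start with some slack. Proposition~\ref{prop:links} shows why the link radius is enlarged.

\begin{remark}\label{rem:central}
Let $\bar w<u_{\max}-\eps$. Suppose that a centralized sampled-data controller, with full information and input bound $u_{\max}-\eps$, enforces (F1), (F3) and (F4) against every disturbance. Its trajectory under $w_i=-\bar w u_i/(u_{\max}-\eps)$ satisfies (F2). Hence every instance that such a controller can handle is $\eps$-feasible.
\end{remark}

The \emph{parameters}, whose numerical entries are rational, are
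\[
\Pi=(n,n_y,R,M,L,u_{\max},T,\Sigma,\Phi,\eps).
\]
All other data, including $N$, $G$, the weights and the functions, belong to the instance.

\begin{problem}\label{prob}
Fix $\Pi$. Given an instance that satisfies Assumptions~\ref{ass:scale} and~\ref{ass:lip}, return controllers that solve it, or report correctly that it is not $\eps$-feasible.
\end{problem}

Running times count arithmetic operations, adjacency queries and function evaluations. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Pi$.

\section{Proposed Solution}\label{sec:solution}

The solution has three steps.
\begin{enumerate}
\item The agents are sorted into classes that have similar dynamics and similar roles in the graph.
\item Each class is replaced by a bounded number of platoons, and a finite abstraction of the platoons is built. A rounding argument shows that no $\eps$-feasible instance is lost.
\item An accepting run is turned into local feedback laws.
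\end{enumerate}
The computation is centralized and off-line. The execution is decentralized.

\subsection{Discrete System Abstraction}

\subsubsection{Discretization}
Choose $\delta$, a rational $\tau\le1$ and $\eta$ such that
\begin{equation}\label{eq:scales}
\delta=\frac{\eps}{64L^2},\qquad (M+u_{\max})\tau\le\delta,\qquad\eta=\delta\tau,
\end{equation}
and such that Lemma~\ref{lem:aut} applies to all $\varphi\in\Phi$. Fix a finite grid $X\subset W$ and a map $x\mapsto[x]\in X$ with $\|x-[x]\|\le\eta$ on $W$. Let $s$ be $|X|$ times the largest number of states of the automata $\mathcal A_\varphi$, and put $K=\lceil2s/\delta\rceil$. All these objects depend only on $\Pi$.

\subsubsection{Classes and Platoons}
Regularity lemmas for graphs of bounded VC dimension \cite{lovasz,fox} make most pairs of parts nearly homogeneous. We need a guarantee for every agent, because every task has to be met. The next lemma adds multiplicative weights \cite{ahk} to the packing argument of those papers.

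\begin{lemma}\label{lem:part}
Let $G$ have VC dimension at most $d\ge1$. In time $2^{O(d)}N^2$ one can compute maps $a,b:\V\to\V$, each with $(1/\delta)^{O(d)}$ values, such that
\begin{equation}\label{eq:part}
\nu\big(\Nb_i\,\triangle\,\{j:b(j)\in\Nb_{a(i)}\}\big)\le\delta\quad\forall i\in\V .
\end{equation}
If $G$ is a proximity graph of the initial positions, given by its radius, then maps with $O(1)$ values that satisfy \eqref{eq:part} can be computed in time $O(N)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:part}.\end{proof}

Evaluate $f_i$, $g_i$ and all $h_{i,p}$ on fixed $\delta/(4L)$-nets of their domains. Round the values into fixed finite sets, with error at most $\delta/4$, and call the result the \emph{table} of agent $i$. There are $O(1)$ possible tables. The functions of two agents with the same table differ by at most $\delta$ everywhere.

Group the agents by their table and by $(a(i),b(i),\varphi_i,[x_i^0])$. Let $C=2^{O(d)}$ be the number of groups, and put $\gamma=\delta/(KC)$. Each agent with $\nu_i>\gamma$ forms a \emph{heavy class} $c$ of its own, with $K_c=1$. The remaining agents of each group, if there are any, form a \emph{light class} $c$, with $K_c=K$.

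For a class $c$, let $f_c,g_c,h_{c,p}$ be the functions of one member. Let $\mathcal A_c$ be the common automaton and $z_c^0$ the common initial grid point. Write $c\to c'$ if $b(j)\in\Nb_{a(i)}$ for $i\in c$ and $j\in c'$. This does not depend on the choice of $i$ and $j$.

Give class $c$ a set $\mathcal P_c$ of $K_c$ \emph{platoons} $\pi$, each of nominal weight $\omega_\pi=\nu(c)/K_c$. The total number of platoons is
\begin{equation}\label{eq:P}
P\le KC+1/\gamma=2^{O(d)} .
\end{equation}
To assign the agents, place the members of $c$ as consecutive intervals of lengths $\nu_j$ in $[0,\nu(c))$. Cut this range into $K_c$ equal half-open parts, one per platoon. Agent $j$ joins the platoon $\pi(j)$ whose part contains its left endpoint. The weight error of a platoon is at most $\gamma$ in a light class and zero in a heavy one. Hence
\begin{equation}\label{eq:assign}
\sum_\pi\big|\nu(\{j:\pi(j)=\pi\})-\omega_\pi\big|\le KC\gamma=\delta .
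\end{equation}

\subsubsection{Prediction of the Coupling}
Given platoon positions $z\in X^P$, the predicted signal for class $c$ at $v\in X$ is
\[
\hat y_c(v;z)=\sum_{c':\,c\to c'}\ \sum_{\pi\in\mathcal P_{c'}}\omega_\pi\,g_{c'}(v,z_\pi)\in Y .
\]
Agent positions $\zeta\in X^N$ \emph{match} $z$ if
\[
\sum_c\sum_{v\in X}\Big|\nu(\{j\in c:\zeta_j=v\})-\sum_{\pi\in\mathcal P_c:\,z_\pi=v}\omega_\pi\Big|\le\delta .
\]

\begin{lemma}\label{lem:pred}
Let $\zeta$ match $z$, and let $x\in W^N$ satisfy $\|x_j-\zeta_j\|\le3\delta$ for all $j$. Then, for every class $c$ and every $i\in c$,
\[
\big\|f_i(x_i,y_i)-f_c\big(\zeta_i,\hat y_c(\zeta_i;z)\big)\big\|\le\eps/4 .
\]
The same bound holds with $h_{i,p},h_{c,p}$ in place of $f_i,f_c$.
\end{lemma}
\begin{proof}
In the sum defining $y_i$, replace $g_j(x_i,x_j)$ by $g_{c'}(\zeta_i,\zeta_j)$, where $j\in c'$. The error is at most $6L\delta+\delta$. Replacing $\Nb_i$ by the union of the classes $c'$ with $c\to c'$ adds at most $\delta$, by \eqref{eq:part}. Passing from agents to platoons adds at most $\delta$, because $\zeta$ matches $z$. So $y_i$ is within $9L\delta$ of $\hat y_c(\zeta_i;z)$. The required difference is at most $\delta+L(3\delta+9L\delta)\le13L^2\delta\le\eps/4$.
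\end{proof}

\subsubsection{Generating the Transition System}
\begin{definition}\label{def:abs}
A state of the \emph{platoon abstraction} $\mathcal T$ assigns to each $\pi\in\mathcal P_c$ a point $z_\pi\in X$ and a state $q_\pi$ of $\mathcal A_c$. Initially, $z_\pi=z_c^0$ and $q_\pi$ is the initial state. Write $\hat y_\pi=\hat y_c(z_\pi;z)$. There is a transition $(z,q)\to(z',q')$ if, for all $c$ and $\pi\in\mathcal P_c$:
\begin{itemize}
\item[(T1)] $z_\pi\in W_{\eps/2}$;
\item[(T2)] the nominal input $\hat u_\pi=(z'_\pi-z_\pi)/\tau-f_c(z_\pi,\hat y_\pi)$ satisfies $\|\hat u_\pi\|\le u_{\max}-\bar w-\eps/2$;
\item[(T3)] $\mathcal A_c$ can move from $q_\pi$ to $q'_\pi$ on some letter contained in $\{p:h_{c,p}(z_\pi,\hat y_\pi)\ge\eps/2\}$;
\item[(T4)] $\|z_\pi-z_{\pi'}\|\le r-\eps/2$ for all $\pi'\in\mathcal P_{c'}$ with $\|z_c^0-z_{c'}^0\|\le r_0+\eps/2$.
\end{itemize}
An infinite run from the initial state is \emph{accepting} if each $q_\pi$ is accepting infinitely often.
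\end{definition}

\subsubsection{Completeness}
In a feasible plan, the members of a class may all follow different trajectories. Keeping a sample of these trajectories does not work: over an infinite horizon, every small sample may at some time misrepresent the class. Instead, we let a platoon switch between the trajectories of agents that have the same grid point and automaton state. The next lemma organizes the switches. It combines the integrality of network flows \cite{schrijver} with the breakpoint idea of \cite{miyano}.

\begin{lemma}\label{lem:round}
Let $S$ be finite and $F\subseteq S$. Consider finitely many infinite sequences $\rho_j$ in $S$, each visiting $F$ infinitely often, with positive weights $\mu_j$ of sum one. For every $K\ge1$ there are sequences $\tilde\rho_1,\dots,\tilde\rho_K$ such that:
\begin{enumerate}
\item each $\tilde\rho_l$ visits $F$ infinitely often;
\item for all $l$ and $k$, some $\rho_j$ agrees with $\tilde\rho_l$ at both times $k$ and $k+1$;
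\item for all $k$ and all $v\in S$,
\[
\Big|\frac{|\{l:\tilde\rho_l(k)=v\}|}{K}-\sum_{j:\,\rho_j(k)=v}\mu_j\Big|\le\frac2K .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

\begin{proposition}\label{prop:complete}
If the instance is $\eps$-feasible, then $\mathcal T$ has an accepting run.
\end{proposition}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

\subsection{Controller Synthesis}
Let $(z(k),q(k))$ be an accepting run with nominal inputs $\hat u_\pi(k)$. The \emph{reference} $\xi_\pi$ interpolates linearly between the points $\xi_\pi(k\tau)=z_\pi(k)$. For $t\in[k\tau,(k+1)\tau)$, agent $i$ applies
\begin{equation}\label{eq:ctrl}
u_i=\hat u_{\pi(i)}(k)-\Big(\bar w+\frac\eps2\Big)\,\mathrm{sat}\Big(\frac{x_i-\xi_{\pi(i)}(t)}{\delta}\Big).
\end{equation}
The second term is the usual saturated feedback against matched disturbances \cite{khalil}. The law uses only the time and the position of agent $i$.

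\begin{proposition}\label{prop:sound}
The controllers \eqref{eq:ctrl} solve the instance, and $\|x_i(t)-\xi_{\pi(i)}(t)\|\le\delta$ for all $i$ and $t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sound}.\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:main}
For fixed $\Pi$, Problem~\ref{prob} is solved by a deterministic algorithm with the following properties. Let $G$ have VC dimension at most $d\ge1$.
\begin{enumerate}
\item The controllers have the form \eqref{eq:ctrl}. They keep every agent within $\eps$ of the reference of its platoon, and there are $2^{O(d)}$ platoons.
\item The references are ultimately periodic, with $2^{2^{O(d)}}$ steps in the prefix and the period.
\item The running time is $2^{O(d)}N^2+2^{2^{O(d)}}$. It is $O(N)$ if $G$ is a proximity graph of the initial positions, given by its radius.
\end{enumerate}
\end{theorem}
\begin{proof}
After Lemma~\ref{lem:part}, the classes and platoons are formed in time $2^{O(d)}N$. The system $\mathcal T$ has at most $s^P$ states, and a transition is tested in time polynomial in $P$. An accepting run exists exactly when some reachable strongly connected component contains a cycle and, for each $\pi$, a state in which $q_\pi$ is accepting. In that case there is an accepting run whose prefix and period have at most $(P+2)s^P$ steps in total. The search takes time $2^{O(P)}$.

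If it succeeds, return \eqref{eq:ctrl}, which is correct by Proposition~\ref{prop:sound}. If it fails, the instance is not $\eps$-feasible, by Proposition~\ref{prop:complete}. The bounds follow from \eqref{eq:P}, with $P=O(1)$ for proximity graphs.
\end{proof}

\begin{remark}
The hidden constants are large, since $s^P$ is exponential in the size of a single-agent abstraction and in the number of classes. The theorem concerns the dependence on $N$ and $d$. It makes no claim about practical running times.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Under Assumption~\ref{ass:scale} with equal weights, no single agent has a noticeable effect on another one. Nevertheless, when the VC dimension is large, a crowd can carry private messages between individuals by arranging itself in orthogonal patterns. This lets the network simulate a Turing machine.

\begin{theorem}\label{thm:hard}
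For every $n\ge1$ there are parameters $\Pi$ with $|\Phi|=3$, a gain $\lambda$ and an integer $c_0$ with the following property. Let $\mathcal G$ be a hereditary class of unbounded VC dimension. Consider the instances with $G\in\mathcal G$, the consensus dynamics \eqref{eq:cons}, a vacuous link requirement and predicates that depend only on the agent's own position.
\begin{enumerate}
\item It is PSPACE-hard to distinguish the $\eps$-feasible instances from those that have no correct trajectory.
\item For every power of two $m\ge4$ there is an $\eps$-feasible instance with $N=c_0m$ that has the following property. At multiples of $T$, every correct trajectory visits $2^{m-2}$ configurations, any two of which differ by at least $4/5$ in the position of some agent. Keeping each agent within $\eps$ of the reference of its platoon requires $\Omega(N)$ platoons.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

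For large $d$, choose $m$ so that $2^{d-1}<N\le2^d$. Then the VC dimension is at most $d$, while $\Omega(2^d)$ platoons and $2^{\Omega(2^d)}$ steps are needed. So, for these parameters, the bounds in items 1 and 2 of Theorem~\ref{thm:main} are optimal up to the constant in $O(d)$.

\begin{corollary}\label{cor}
For a hereditary class $\mathcal G$, the following are equivalent.
\begin{enumerate}
\item $\mathcal G$ has bounded VC dimension.
\item For every $\Pi$ there is a $P$ such that every $\eps$-feasible instance of Problem~\ref{prob} on $\mathcal G$ can be solved with at most $P$ platoons, each agent staying within $\eps$ of the reference of its platoon.
\end{enumerate}
If $\mathsf P\ne\mathsf{PSPACE}$, they are also equivalent to:
\begin{enumerate}
\item[3)] For every $\Pi$, Problem~\ref{prob} on $\mathcal G$ is solvable in polynomial time, for rational data and explicitly given piecewise affine functions.
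\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives 2) and 3) from 1), since for such data all numbers in the algorithm have polynomial length. The instances of Theorem~\ref{thm:hard} have such data, so that theorem gives both converses.
\end{proof}

The enlargement of the link radius in (F4) cannot be dropped, even when there is no coupling at all.

\begin{proposition}\label{prop:links}
Replace $r_0+\eps$ by $r_0$ in (F4). Then, for some $\Pi$ with $n=2$, Problem~\ref{prob} is PSPACE-hard on proximity graphs, even with $f_i=0$, $\bar w=0$ and predicates that depend only on the agent's own position.
\end{proposition}
\begin{proof}See Appendix~\ref{app:links}.\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
For fully actuated agents with mean-field coupling and fixed parameters, robustly complete timed planning needs only a bounded number of platoons exactly on the hereditary classes of bounded VC dimension. Sensing disks generate such a class, and there the synthesis takes time linear in the number of agents. Natural next steps are to reduce the dependence on $\eps$, and to treat collision avoidance and underactuated agents.

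\appendices

\section{Proof of Lemma~\ref{lem:aut}}\label{app:aut}
Divide time into the pieces $E_{2k}=\{k\tau\}$ and $E_{2k+1}=(k\tau,(k+1)\tau)$. We show by induction that, on a step signal, every subformula has a constant truth value on each piece. This is clear for atoms and Boolean operations.

Let $I=[a\tau,b\tau]$, possibly with $b=\infty$, and let $t\in E_l$. The set $t+I$ meets exactly the pieces $E_{l'}$ with $2a\le l'-l\le2b$. Hence $\varphi_1\,\mathcal U_I\,\varphi_2$ holds at $t$ exactly in the following two cases:
\begin{itemize}
\item $a=0$ and $\varphi_2$ holds on $E_l$;
\item for some such $l'>l$, $\varphi_2$ holds on $E_{l'}$, and $\varphi_1$ holds on $E_l,\dots,E_{l'-1}$ and, if $l'$ is odd, on $E_{l'}$.
\end{itemize}
Neither case depends on $t\in E_l$. Release is dual.

The same recursion defines, in monadic second-order logic over the word, the sets of $k$ for which a subformula holds on $E_{2k}$ and on $E_{2k+1}$. Here $\tick$ is a congruence condition on $k$. By B\"uchi's theorem \cite{buchi}, every sentence of this logic translates effectively into a B\"uchi automaton. \hfill$\square$

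\section{Proof of Lemma~\ref{lem:part}}\label{app:part}
Put $\beta=\delta/4$ and $H=\mathrm e(d+1)(2\mathrm e/\beta)^d$.

\emph{The map $a$.} Choose greedily a maximal set $A\subseteq\V$ such that $\nu(\Nb_v\triangle\Nb_{v'})>\beta$ for distinct $v,v'\in A$. By Fact~\ref{fact:pack}, $|A|\le H$. By maximality, every $i$ has some $a(i)\in A$ with
\begin{equation}\label{eq:anchor}
\nu(\Nb_i\triangle\Nb_{a(i)})\le\beta .
\end{equation}
This takes time $O(HN^2)$.

\emph{The map $b$.} Let $B=\lceil\beta^{-1}\log_2(2|A|)\rceil$. Scan the agents into batches $\V_1,\V_2,\dots$, opening a new batch whenever the next agent would raise the weight of the current nonempty batch above $1/B$. Each batch is a singleton or has weight at most $1/B$. Two consecutive batches together weigh more than $1/B$, so there are at most $2B+1$ batches.

Set $\psi_1(v)=1$ for $v\in A$. At stage $t$, let $\mu_t$ be the probability measure on $A$ proportional to $\psi_t$. Repeat the greedy choice inside $\V_t$, with $\mu_t$ in place of $\nu$. This gives a map $b:\V_t\to\V_t$ with at most $H$ values and $\mu_t(\Nb_j\triangle\Nb_{b(j)})\le\beta$. For $v\in A$, put
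\begin{align*}
D_t(v)&=\nu(\{j\in\V_t:v\in\Nb_j\triangle\Nb_{b(j)}\}),\\
\psi_{t+1}(v)&=\psi_t(v)\,(1+BD_t(v)).
\end{align*}
A singleton batch has $D_t=0$, so $0\le BD_t(v)\le1$ always holds. Exchanging the order of summation gives
\[
\sum_{v\in A}\mu_t(v)D_t(v)\le\beta\,\nu(\V_t).
\]
So $\sum_v\psi_t(v)$ grows at stage $t$ by a factor of at most $\exp(B\beta\nu(\V_t))$, and its final value is at most $|A|\mathrm e^{B\beta}$. Since $2^x\le1+x$ on $[0,1]$, every $v\in A$ satisfies $2^{B\sum_tD_t(v)}\le|A|\mathrm e^{B\beta}$. Therefore
\[
\sum_tD_t(v)\le\frac{\log_2|A|}{B}+\beta\log_2\mathrm e\le3\beta .
\]
As $G$ is undirected, the left side equals $\nu(\Nb_v\triangle\{j:b(j)\in\Nb_v\})$. Taking $v=a(i)$ and adding \eqref{eq:anchor} gives \eqref{eq:part}. The map $b$ has at most $(2B+1)H$ values and is computed in time $O(H^2N)$.

\emph{Proximity graphs.} Repeat each point $x_j^0$ exactly $\lceil N\nu_j\rceil$ times, which gives $N'\le2N$ points. For fixed $n$ and $\beta$, the deterministic net construction of \cite{chazelle} finds, in time $O(N')$, a set $Z$ of $O(1)$ of these points that meets every symmetric difference of two balls containing more than $\beta N'/4$ of them. In particular, $Z$ meets every such difference of weight greater than $\beta/2$.

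Put $a(i)=i$ if $\nu_i>\beta/4$. Group the other agents by the intersection of their sensing ball with $Z$, and let $a(i)$ be a fixed member of the group of $i$. The set $\Nb_i$ consists of the agents in the ball of $i$, other than $i$. So the left side of \eqref{eq:anchor} is at most $\beta/2+\nu_i+\nu_{a(i)}\le\beta$. The image $A$ of $a$ has size $O(1)$. Finally, let $b(j)$ be a fixed representative of the agents $j'$ with $\Nb_{j'}\cap A=\Nb_j\cap A$. This adds no error and takes time $O(N)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Since there are finitely many sequences, time can be cut into consecutive finite blocks such that every $\rho_j$ visits $F$ in every block. Let $o_j(k)=1$ if $\rho_j$ has visited $F$ in the current block up to and including time $k$, and $o_j(k)=0$ otherwise.

Consider the layered network with nodes $(k,v,o)$, where $v\in S$ and $o\in\{0,1\}$. Send $K\mu_j$ units of flow along the path $k\mapsto(k,\rho_j(k),o_j(k))$. The total flow has value $K$. Bound the flow through each node and each arc by the floor and the ceiling of its present value.

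A finite flow problem with integer bounds and integer value has an integer solution whenever it has a real one \cite[Ch.~11]{schrijver}. So every finite initial part of the network carries an integer flow of value $K$ within these bounds. There are finitely many such flows on each initial part, and they restrict to shorter parts. K\"onig's lemma therefore gives such a flow on the whole network. Decompose it, layer by layer, into $K$ infinite paths, and let $\tilde\rho_l$ be their $S$-components.

Nodes and arcs without original flow remain unused, which proves 2). The flow through each of $(k,v,0)$ and $(k,v,1)$ has changed by less than one, which proves 3).

At the last time of a block, all used nodes have $o=1$. So each new path has a first time in that block with $o=1$. Either this is the first time of the block, or the path arrives along a used arc from $o=0$ to $o=1$. In both cases the definition of $o_j$ shows that its state belongs to $F$. This proves 1). \hfill$\square$

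\section{Proof of Proposition~\ref{prop:complete}}\label{app:complete}
Let $x$ satisfy Definition~\ref{def:feas}. Put $\zeta_j(k)=[x_j(k\tau)]$ and $I_k=[k\tau,(k+1)\tau)$. By (F2), the speeds are at most $M+u_{\max}$. Hence, by \eqref{eq:scales},
\begin{equation}\label{eq:near}
\|x_j(t)-\zeta_j(k)\|\le\delta+\eta\le2\delta,\qquad t\in I_k .
\end{equation}
Let $\alpha_j(k)=\bigcup_{t\in I_k}\Lambda_j^\eps(t)$. By (F3) and monotonicity, the step signal of $\alpha_j$ satisfies $\varphi_j$. Let $q_j$ be an accepting run of $\mathcal A_{\varphi_j}$ on $\alpha_j$.

In each light class $c$, apply Lemma~\ref{lem:round} to the sequences $(\zeta_j,q_j)$ with weights $\nu_j/\nu(c)$. Here $F$ consists of the pairs with an accepting automaton state. Give the $K$ resulting sequences $(z_\pi,q_\pi)$ to the platoons of $c$. The platoon of a heavy class receives the sequence of its agent.

All members of a class start with the same pair, so $(z(0),q(0))$ is the initial state of $\mathcal T$. Each $q_\pi$ is accepting infinitely often. A light class contributes at most $2s\nu(c)/K\le\delta\nu(c)$ to the matching error, and a heavy class contributes nothing. Thus $\zeta(k)$ matches $z(k)$ for every $k$.

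Fix $k$ and $\pi\in\mathcal P_c$. Some $j\in c$ has the same pair as $\pi$ at times $k$ and $k+1$. By \eqref{eq:near} and Lemma~\ref{lem:pred}, throughout $I_k$ the values $f_j(x_j,y_j)$ and $h_{j,p}(x_j,y_j)$ are within $\eps/4$ of $f_c(z_\pi,\hat y_\pi)$ and $h_{c,p}(z_\pi,\hat y_\pi)$, taken at step $k$. We check the four conditions.

(T1) follows from (F1), since $\eta\le\eps/2$.

For (T2), the vector $(z_\pi(k+1)-z_\pi(k))/\tau$ is within $2\eta/\tau=2\delta$ of the mean of $\dot x_j$ over $I_k$. Averaging (F2) gives
\[
\|\hat u_\pi(k)\|\le u_{\max}-\bar w-\eps+\tfrac\eps4+2\delta\le u_{\max}-\bar w-\tfrac\eps2 .
\]

For (T3), use the letter $\alpha_j(k)$. Each of its propositions has $h_{j,p}\ge\eps$ at some time in $I_k$, so $h_{c,p}(z_\pi,\hat y_\pi)\ge3\eps/4$.

For (T4), let $\pi'\in\mathcal P_{c'}$ have the same pair as $j'\in c'$ at time $k$. If $\|z_c^0-z_{c'}^0\|\le r_0+\eps/2$, then $\|x_j^0-x_{j'}^0\|\le r_0+\eps/2+2\eta\le r_0+\eps$. Now (F4) gives $\|z_\pi(k)-z_{\pi'}(k)\|\le r-\eps+2\eta\le r-\eps/2$. \hfill$\square$

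\section{Proof of Proposition~\ref{prop:sound}}\label{app:sound}
By (T2), $\|u_i\|\le u_{\max}$, and each reference has speed at most $M+u_{\max}$. So $\|\xi_\pi(t)-z_\pi(k)\|\le\delta$ on $I_k=[k\tau,(k+1)\tau)$. Put $\zeta_j(k)=z_{\pi(j)}(k)$. By \eqref{eq:assign}, $\zeta(k)$ matches $z(k)$.

Fix a disturbance and let $e_i=x_i-\xi_{\pi(i)}$. Initially $\|e_i\|\le\eta\le\delta$. The closed loop is Lipschitz in the state and measurable in time. Consider the maximal interval on which its solution exists and all $\|e_j\|<2\delta$. There we have $\|x_j(t)-\zeta_j(k)\|\le3\delta$ for $t\in I_k$. By (T1), the state stays in a compact subset of the interior of $W^N$, and Lemma~\ref{lem:pred} applies. For $i\in c$ and $\pi=\pi(i)$,
\[
\dot e_i=f_i(x_i,y_i)-f_c(z_\pi,\hat y_\pi)+w_i-(\bar w+\tfrac\eps2)\,\mathrm{sat}(e_i/\delta).
\]
At almost every time with $\|e_i\|\ge\delta$, this gives
\[
\tfrac{d}{dt}\|e_i\|\le\tfrac\eps4+\bar w-(\bar w+\tfrac\eps2)<0 .
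\]
Hence all $\|e_i\|\le\delta$ on the maximal interval, which must therefore be $[0,\infty)$.

The letters in (T3) form a word accepted by $\mathcal A_c$. By Lemma~\ref{lem:pred}, each proposition of the $k$-th letter has $h_{i,p}(x_i,y_i)\ge\eps/4$ throughout $I_k$. By monotonicity, $\Lambda_i^0$ satisfies $\varphi_i$.

Finally, if $\|x_i^0-x_j^0\|\le r_0$, the initial grid points of $i$ and $j$ are within $r_0+2\eta\le r_0+\eps/2$ of each other. Then (T4) gives $\|x_i(t)-x_j(t)\|\le r-\eps/2+6\delta<r$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{Step 1: a handshake protocol.} Fix a deterministic Turing machine that works on $m$ cells with marked ends, where $m\ge4$ is a power of two. It starts on cell $1$ in a non-halting state, moves its head at every step and never leaves the tape. By the hardness of linear space acceptance \cite{garey} and padding, we can choose it so that deciding whether it runs forever on a given tape is PSPACE-hard. We also reserve one input of each length on which it counts in binary through $2^{m-2}$ tape contents and never halts.

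Arrange the cells in a ring. Channel $\ell\in\{1,\dots,m\}$ joins cell $\ell$ to the next cell. In round $k\ge0$, the channels $\ell\equiv k\pmod2$ are \emph{active}, so each cell has one active channel. The local state of a cell records its tape symbol, the control state if it holds the head, and the \emph{side} (left or right) of its active channel. In each round a cell takes a transition $(q,\sigma,q')$, which announces a symbol $\sigma$ and reverses the side. The transitions are as follows.
\begin{itemize}
\item A cell without the head may announce $0$ and keep its contents. It may also announce a pair (control state, direction), with direction opposite to its side, and acquire the head in that control state.
\item Suppose that a cell holds the head and that the next move of the machine points to its side. It announces the new control state and this direction, writes the new tape symbol and gives up the head. If the move points the other way, it announces $0$ and keeps its contents.
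\item A cell that holds the head in a halting state has no transition.
\end{itemize}
In an \emph{execution}, the two cells of each active channel announce the same symbol. Their sides are opposite, so a common nonzero symbol has exactly one sender and one receiver. By induction, there is a unique maximal execution. It simulates each step of the machine in at most two rounds, and at most one channel per round carries a nonzero symbol. It is infinite exactly when the machine runs forever.

Number the local states within $\{1,\dots,J\}$ and the symbols within $\{0,\dots,J\}$, keeping $0$. The constant $J$ does not depend on $m$.

\emph{Step 2: the network.} Put
\[
U=u_{\max}=11J,\quad R=13J,\quad\kappa=100R,\quad\eps=\tfrac1{100}.
\]
Let $Z=\{0,1\}^{1+\log_2m}$. For $1\le\ell\le m+1$, identify $\ell$ with its binary expansion in $Z$ and set $\chi_\ell(z)=(-1)^{\langle\ell,z\rangle}$. These are distinct nontrivial characters. So $Z_\ell=\{z:\chi_\ell(z)=1\}$ has $m$ elements, and
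\begin{equation}\label{eq:orth}
\frac1m\sum_{z\in Z_\ell}\chi_{\ell'}(z)=\begin{cases}1,&\ell=\ell',\\0,&\ell\ne\ell'.\end{cases}
\end{equation}

The agents are the $m$ cells and two banks of \emph{relays}, numbered $0$ and $1$. Each bank has $\kappa$ relays with label $z$ for every $z\in Z$. For each of its two channels $\ell$, a cell is adjacent to those relays of bank $\ell\bmod2$ whose label lies in $Z_\ell$. By Fact~\ref{fact:ramsey}, we can make the cells a clique or an independent set, and likewise the relays, so that $G\in\mathcal G$. The choice depends only on $\mathcal G$.

Thus $N=c_0m$ with $c_0=4\kappa+1$. Take $\lambda=c_0/(2\kappa)$, so that $\lambda/N=1/(2\kappa m)$. Take $r_0=0$ and $r=2Rn+1$, which makes the link requirement vacuous.

From now on, $x_i$ and $u_i$ denote first coordinates. The other coordinates start at zero, do not occur in the tasks, and stay zero in Step 4. A cell $j$ has $2\kappa m$ relay neighbors. If $\bar x_j$ is their mean position, then
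\begin{equation}\label{eq:cell}
\dot x_j=-x_j+\bar x_j+\Delta_j+u_j,\quad|\Delta_j|\le\frac{2Rm}{2\kappa m}=\frac1{100},
\end{equation}
where $\Delta_j$ is the contribution of the other cells.

\emph{Step 3: the tasks.} Choose an integer $\theta\ge1$ with $23J\mathrm e^{-\theta}\le1/20$. Put $T=3\theta$ and $I=[0,T-1]$. For integers $|v|\le2J$ and $0\le\sigma\le J$, use the predicates
\begin{align*}
\at(v)&:\quad h=\tfrac1{10}-|x-v|,\\
\mathsf{hi}(\sigma)&:\quad h=x-(\sigma+U-\tfrac14),\\
\mathsf{lo}(\sigma)&:\quad h=(\sigma-U+\tfrac14)-x .
\end{align*}
Every cell has the following task, in which the disjunction runs over all transitions:
\begin{multline*}
\square\Big(\neg\tick\vee\bigvee_{(q,\sigma,q')}\big(\at(q)\wedge\Diamond_I\mathsf{hi}(\sigma)\\
\wedge\Diamond_I\mathsf{lo}(\sigma)\wedge\bigcirc\at(q')\big)\Big).
\end{multline*}
Let $\mathsf{off}=\square_I\at(0)$, $\mathsf{on}=\bigvee_{1\le|v|\le2J}\square_I\at(v)$, and
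\[
\mathsf{alt}=\square\big(\neg\tick\vee(\mathsf{on}\wedge\bigcirc\mathsf{off})\vee(\mathsf{off}\wedge\bigcirc\mathsf{on})\big).
\]
The relays of bank $0$ have the task $\mathsf{on}\wedge\mathsf{alt}$, and those of bank $1$ have the task $\mathsf{off}\wedge\mathsf{alt}$. Since $\mathsf{on}$ and $\mathsf{off}$ exclude each other, at time $kT$ the relays of bank $k\bmod2$ must satisfy $\mathsf{on}$ and the others must satisfy $\mathsf{off}$.

Each cell starts at the number of its initial local state. The relays start at the positions that Step 4 prescribes for round $0$. The instance is computable in polynomial time.

\emph{Step 4: an infinite execution gives $\eps$-feasibility.} Let $\ell_k$ be the channel that carries a nonzero symbol in round $k$, and let $\sigma_k$ be that symbol. If there is none, put $(\ell_k,\sigma_k)=(m+1,1)$. During $kT+I$, a relay of bank $k\bmod2$ with label $z$ rests at $2\sigma_k\chi_{\ell_k}(z)$, and the other bank rests at $0$. In the remaining unit of time, the relays move to their next positions at constant speed, which is at most $2J$.

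The coupling on a relay is at most $4\kappa m\cdot4J/(2\kappa m)+1/100=8J+1/100$. Its input is therefore at most $10J+1/100\le U-\eps$. Its task holds with margin $1/10$.

Let cell $j$ take the transition $(q,\sigma,q')$ in round $k$. Half of its relay neighbors rest at $0$, so \eqref{eq:orth} gives $\bar x_j=\sigma$ on $kT+I$. Divide the round into three phases of length $\theta$, with the targets
\[
x^{\star}=\sigma+U-\tfrac1{20},\qquad\sigma-U+\tfrac1{20},\qquad q',
\]
and apply $u_j=x^\star-\bar x_j-\Delta_j$. In the first two phases, $|u_j|\le U-1/20+1/100$. In the third, $|u_j|\le3J+1/100$. Both bounds are at most $U-\eps$.

By \eqref{eq:cell}, $\dot x_j=x^\star-x_j$. So $x_j$ stays in $[-11J,12J]$ and ends each phase within $1/20$ of its target. Hence the task of the cell holds with margin $1/20$, and (F1)--(F4) are satisfied.

\emph{Step 5: a correct trajectory gives an infinite execution.} In every round, the task of each cell provides a transition. The sets described by the predicates $\at(q)$ are disjoint, so these transitions form a path from the initial local state. It remains to show that the two cells of a channel $\ell$ that is active in round $k$ announce the same symbol.

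During $kT+I$, each relay stays within $1/10$ of a fixed integer, which is $0$ in the inactive bank. Let $y$ be half the mean of these integers over the relays of the active bank with labels in $Z_\ell$. Both cells of $\ell$ satisfy $|\bar x_j-y|\le1/10$ on $kT+I$. By \eqref{eq:cell},
\[
|\dot x_j+x_j-y|\le U+0.11 .
\]
It follows that $x_j(t)\le\max\{x_j(kT),\,y+U+0.11\}$ on $kT+I$.

Suppose that cell $j$ announces $\sigma$. It starts the round in $[0.9,J+0.1]$, strictly between the thresholds of $\mathsf{lo}(\sigma)$ and $\mathsf{hi}(\sigma)$. Since it reaches $\sigma+U-1/4$, we obtain $\sigma\le y+0.36$. Symmetrically, reaching $\sigma-U+1/4$ gives $\sigma\ge y-0.36$. The symbols of the two cells are thus integers at distance at most $0.72$, so they are equal. Steps 4 and 5 prove item 1.

\emph{Step 6: the counter.} Take the reserved input. The instance is $\eps$-feasible by Step 4. By Step 5, at multiples of $T$ every correct trajectory displays $2^{m-2}$ different vectors of local states. Any two of these configurations differ by at least $4/5$ in the position of some cell.

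Suppose that there are $P$ platoons and that each agent stays within $\eps$ of its reference. Discard the empty platoons. The remaining references lie in $[-R-\eps,R+\eps]$, and at any two of the times above some reference differs by more than $1/2$. This range is covered by $4R+1$ intervals of length $1/2$. Hence $(4R+1)^P\ge2^{m-2}$, that is, $P=\Omega(N)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:links}}\label{app:links}
We implement the protocol of Appendix~\ref{app:hard} with the $m$ cells alone. The head never crosses channel $m$, so we allow cells $1$ and $m$ to announce only $0$ on it. Let
\[
x_j^0=(j\bmod2,\ j/m),\quad r_0=1+m^{-2},\quad r=J^2+10,
\]
with $u_{\max}=R=2r$ and $\eps=1/100$. Let $G$ be the proximity graph of radius $r_0$. Cells of equal parity are linked. Cells $j,j'$ of opposite parity are linked exactly when $|j-j'|=1$.

The first coordinate of a cell has an \emph{inner} and an \emph{outer} value. They are $0$ and $-2$ for even cells, and $r-3$ and $r-1$ for odd cells. A cell is \emph{out} if this coordinate is within $1/10$ of its outer value. Two consecutive cells that are both out are at distance at least $r+4/5$, which breaks their link.

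Round $k$ occupies $[(k+1)T,(k+2)T]$, where $T=12(J+1)+2$. It contains $4(J+1)$ unit windows, with gaps of length $2$ before, between and after them. The windows are indexed by pairs $(a,\sigma')\in\mathbb Z_4\times\{0,\dots,J\}$.

The task of a cell requires its second coordinate to be within $1/10$ of its initial local state at time $T$. In every round, it requires a transition $(q,\sigma,q')$ with the following two properties.
\begin{itemize}
\item The second coordinate is within $1/10$ of $q$ at the start of the round and of $q'$ at its end.
\item Let $a$ be the number of the cell's active channel modulo $4$. If its side is right, the cell is out throughout window $(a,\sigma)$. If its side is left, it is out throughout all windows $(a,\sigma')$ with $\sigma'\ne\sigma$.
\end{itemize}
This is expressed with $\tick$, $\bigcirc$ and $\square_I$ as before. The formula depends only on $j\bmod4$, on the initial local state and on whether $j$ is an end cell. So $\Phi$ does not depend on $m$.

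If the two cells of an active channel announce different symbols, they are out in a common window. Hence a correct trajectory yields an infinite execution.

Conversely, suppose that the execution is infinite. During $[0,T]$, move each cell linearly to its inner value and its initial local state. Afterwards, interpolate the second coordinate linearly between successive local states. Keep the first coordinate at its inner value, except around each required window: move to the outer value in the unit of time before the window, and move back in the unit after it. All speeds are at most $r+J$, and (F1)--(F3) hold.

Two consecutive cells either share their active channel, and then use complementary windows, or have active channels with different residues modulo $4$. So, from time $T$ on, one of the two is always at its inner value, and their distance is at most $\sqrt{(r-1)^2+J^2}\le r-1/2$. Cells of equal parity stay within $J+2\le r-1/2$ of each other. On $[0,T]$ the bound $r-1/2$ holds by convexity. Thus the modified condition (F4) is satisfied, which completes the reduction. \hfill$\square$

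\begin{thebibliography}{99}

\bibitem{kloetzer} M.~Kloetzer and C.~Belta, ``Automatic deployment of distributed teams of robots from temporal logic motion specifications,'' \emph{IEEE Trans. Robotics}, vol.~26, no.~1, 2010.

\bibitem{guo} M.~Guo and D.~V. Dimarogonas, ``Multi-agent plan reconfiguration under local LTL specifications,'' \emph{Int. J. Robotics Research}, vol.~34, no.~2, 2015.

\bibitem{afh} R.~Alur, T.~Feder, and T.~A. Henzinger, ``The benefits of relaxing punctuality,'' \emph{J. ACM}, vol.~43, no.~1, 1996.

\bibitem{survey} J.~Tumova, J.~Verhagen, and M.~Vahs, ``Temporal logics and formal synthesis for robot planning and control,'' arXiv:2606.21438, 2026.

\bibitem{source} A.~Nikou, S.~Heshmati-alamdari, C.~Verginis, and D.~V. Dimarogonas, ``Decentralized abstractions and timed constrained planning of a general class of coupled multi-agent systems,'' arXiv:1703.06070, 2017.

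\bibitem{boskos} D.~Boskos and D.~V. Dimarogonas, ``Decentralized abstractions for multi-agent systems under coupled constraints,'' \emph{IEEE Conf. Decision and Control}, 2015.

\bibitem{liu} J.~Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' \emph{Hybrid Systems: Computation and Control}, 2017.

\bibitem{arcak} M.~Zamani and M.~Arcak, ``Compositional abstraction for networks of control systems: A dissipativity approach,'' arXiv:1608.01590, 2016.

\bibitem{swikir} A.~Swikir and M.~Zamani, ``Compositional synthesis of finite abstractions for networks of systems: A small-gain approach,'' arXiv:1805.06271, 2018.

\bibitem{lindemann} L.~Lindemann and D.~V. Dimarogonas, ``Decentralized robust control of coupled multi-agent systems under local signal temporal logic tasks,'' arXiv:1709.07723, 2017.

\bibitem{saoud} S.~Liu, A.~Saoud, and D.~V. Dimarogonas, ``Controller synthesis of collaborative signal temporal logic tasks for multiagent systems via assume-guarantee contracts,'' \emph{IEEE Trans. Automatic Control}, vol.~70, no.~9, 2025.

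\bibitem{kanno} K.~Kanno, K.~Hoshino, and T.~Hatanaka, ``Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions,'' arXiv:2609.23579, 2026.

\bibitem{nilsson} P.~Nilsson and N.~Ozay, ``Control synthesis for permutation-symmetric high-dimensional systems with counting constraints,'' arXiv:1706.07863, 2017.

\bibitem{sahin} Y.~E. Sahin, P.~Nilsson, and N.~Ozay, ``Multirobot coordination with counting temporal logics,'' arXiv:1810.13087, 2018.

\bibitem{djeumou} F.~Djeumou, Z.~Xu, M.~Cubuktepe, and U.~Topcu, ``Probabilistic control of heterogeneous swarms subject to graph temporal logic specifications: A decentralized and scalable approach,'' arXiv:2106.15729, 2021.

\bibitem{wang} R.~Wang, G.~Delimpaltadakis, L.~Laurenti, and S.~Haesaert, ``Efficient control of multi-agent robust MDPs through tensor trees,'' arXiv:2611.13672, 2026.

\bibitem{caines} P.~E. Caines and M.~Huang, ``Graphon mean field games and their equations,'' \emph{SIAM J. Control and Optimization}, vol.~59, no.~6, 2021.

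\bibitem{wrochna} M.~Wrochna, ``Reconfiguration in bounded bandwidth and treedepth,'' arXiv:1405.0847, 2014.

\bibitem{eiben} E.~Eiben, R.~Ganian, T.~Hamm, and V.~Korchemna, ``A structural complexity analysis of synchronous dynamical systems,'' arXiv:2312.08385, 2023.

\bibitem{charrier} T.~Charrier, A.~Queffelec, O.~Sankur, and F.~Schwarzentruber, ``Reachability and coverage planning for connected agents: Extended version,'' arXiv:1903.04300, 2019.

\bibitem{haussler} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combinatorial Theory A}, vol.~69, no.~2, 1995.

\bibitem{bousquet} N.~Bousquet, A.~Lagoutte, Z.~Li, A.~Parreau, and S.~Thomass\'e, ``Identifying codes in hereditary classes of graphs and VC-dimension,'' arXiv:1407.5833, 2014.

\bibitem{fainekos} G.~E. Fainekos and G.~J. Pappas, ``Robustness of temporal logic specifications for continuous-time signals,'' \emph{Theoretical Computer Science}, vol.~410, no.~42, 2009.

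\bibitem{lovasz} L.~Lov\'asz and B.~Szegedy, ``Regularity partitions and the topology of graphons,'' arXiv:1002.4377, 2010.

\bibitem{fox} J.~Fox, J.~Pach, and A.~Suk, ``Erd\H{o}s--Hajnal conjecture for graphs with bounded VC-dimension,'' arXiv:1710.03745, 2017.

\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{miyano} S.~Miyano and T.~Hayashi, ``Alternating finite automata on $\omega$-words,'' \emph{Theoretical Computer Science}, vol.~32, 1984.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{buchi} J.~R. B\"uchi, ``On a decision method in restricted second order arithmetic,'' in \emph{Logic, Methodology and Philosophy of Science}. Stanford Univ. Press, 1962.

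\bibitem{chazelle} B.~Chazelle and J.~Matou\v{s}ek, ``On linear-time deterministic algorithms for optimization problems in fixed dimension,'' \emph{J. Algorithms}, vol.~21, no.~3, 1996.

\bibitem{garey} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}
\end{document}
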